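\documentclass[12pt,reqno]{amsart}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{on approximating any map with three gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a stack $\nabla f_k\circ\dots\circ\nabla f_1$, where each $f_j$ is a scalar function on $\R^d$. We prove that stacks with $k=3$ approximate every continuous map $\R^d\to\R^d$ uniformly on compact sets, in every dimension and with no auxiliary coordinates. By contrast, at least $d$ gradients are needed if all derivatives are to be approximated too. The first potential can be taken convex, and with a convex first potential two gradients do not suffice for any $d\geq2$. The proof presses the input against a fractal hypersurface, near which a gradient can imitate an arbitrary vector field. It follows that one tied-weight autoencoder applied three times is a universal approximator, and so are three steps of gradient descent on an energy with one hidden layer.
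\end{abstract}
\maketitle

The closing discussion of~\cite{Sar19} contains a suggestion that is not developed there. That paper compares two ways of producing a vector field, a feedforward network $\psi:\R^d\to\R^d$ and the gradient of a scalar network $\phi:\R^d\to\R$, and argues that a deep $\psi$ is badly suited to being a gradient. It then suggests that the computation inside $\nabla\phi$ may itself be of use for universal approximation. A single $\nabla\phi$ cannot be universal when $d\geq 2$, because its Jacobian is symmetric. But symmetry is lost under composition, and gradients are composed whenever a tied autoencoder is iterated or gradient descent is unrolled. The comparison can therefore be turned around:
\begin{quotation}
How many gradients must be composed to approximate an arbitrary $\psi$?
\end{quotation}
We measure the error uniformly, and all intermediate values must stay in $\R^d$. (With $d$ spare coordinates $y$, one would just differentiate $\langle y,\psi(x)\rangle$.) For linear maps the answer is two, since every real square matrix is a product of two real symmetric ones~\cite{Fro10,Bos86}. For nonlinear maps one expects at least $d$, since $\psi$ consists of $d$ arbitrary functions and each potential supplies only one. This expectation is correct for smooth approximation (Proposition~\ref{prop:jets}).

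We prove that for uniform approximation three gradients suffice in every dimension: each continuous $F$ satisfies
$$F\approx\nabla f_3\circ\nabla f_2\circ\nabla f_1$$
on a given compact set, to any accuracy. The map $\nabla f_1$ only reparametrizes the coordinate axes, monotonically, and $f_1,f_2$ depend on $F$ only through a bound and a modulus of continuity. This is Theorem~\ref{thm:main}. We reach it after treating one and two gradients, where we find that three is the least possible number when $f_1$ is convex, as it is in the theorem. We do not know whether two suffice when $f_1$ is unrestricted. The consequences for autoencoders and gradient descent come last.

The closest earlier work is that of Abdelgalil and Georgiou on optimal transport maps, which in $\R^d$ are the gradients of convex functions. Extending Ballantine's factorization into positive definite matrices~\cite{Bal68}, they show that diffeomorphisms of a compact manifold that are isotopic to the identity are limits of finite compositions of such maps~\cite{AG26a}. They later obtain exact factorizations, with a locally bounded number of factors~\cite{AG26b}. Neither smooth factorization nor convexity can give our statement. The former needs a number of factors that grows with $d$. As for the latter, stacks of convex gradients are limits of orientation-preserving homeomorphisms, so they cannot approximate even a reflection. The universality theorems for gradient networks in~\cite{CPM25} concern targets that are themselves gradients.

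{\bf One gradient.} In dimension one every continuous map is a gradient, so let $d\geq2$. We write points of $\R^d=\R^{d-2}\times\CC$ as $(u,z)$, with $z=x_{d-1}+ix_d$, and set
$$Z=\{0\}\times\CC,\qquad J(u,z)=(0,iz).$$
The norm $|\cdot|$ is Euclidean, $\|F\|_K=\max_K|F|$, and $B$ is the closed unit ball. We identify $B\cap Z$ with the closed unit disc $D\subset\CC$. The circulation of $J$ around $\partial D$ is $2\pi$ and that of a gradient is zero. Hence
$$\|\nabla f-J\|_B\geq1\qquad\text{for all }f\in C^1(\R^d).$$

{\bf Two gradients.} In $\nabla g\circ\nabla f$ the first map may distort the circle $\partial D$ at will, and the argument above is lost. When $f$ is convex we can find another loop, using Minty's parametrization of the graph of a monotone map~\cite{Min62}.

\begin{proposition}[Two gradients are not universal if the first potential is convex]\label{prop:two}
Let $f,g\in C^1(\R^d)$ with $f$ convex. Then
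$$\|\nabla g\circ\nabla f-J\|_B\geq 1/8.$$
\end{proposition}

\begin{proof}[\bf Proof]
Call the left side $\epsilon$. Mollifying $f$ and adding a small multiple of $|x|^2$ changes $\epsilon$ as little as we like, so we may assume that $f$ is smooth with $\nabla^2f$ positive definite. Subtracting a linear function from $f$ and translating $g$, we may also assume $\nabla f(0)=0$.

For $\lambda>0$ the map $\id+\lambda\nabla f$ is a diffeomorphism of $\R^d$. Let $X$ be its inverse and let $Y=\id-X=\lambda\nabla f\circ X$. The Jacobian of $X$ is $(I+\lambda\nabla^2f(X))^{-1}$, so both $X$ and $Y$ have symmetric Jacobians with eigenvalues in $(0,1)$. Both vanish at $0$. Thus $X(B)\subset B$, and the loop $Y(\partial D)$ has length at most $2\pi$. The form $\langle\nabla g(\nabla f(X)),dY\rangle$ is the differential of $\lambda g(Y/\lambda)$, and therefore
\begin{equation}\label{eq:loop}
\oint_{\partial D}\langle JX,dY\rangle\leq2\pi\epsilon .
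\end{equation}

For $z\in D$, write the $Z$-components of $X(0,z)$ and $Y(0,z)$ as $z/2-r(z)$ and $z/2+r(z)$, and expand $r(e^{i\alpha})=\sum_{n\in\mathbb Z} c_ne^{in\alpha}$. The integrand in Eq.~\ref{eq:loop} equals
$$\tfrac14\langle iz,dz\rangle+\tfrac12\,d\langle iz,r\rangle-\langle ir,dr\rangle,$$
so that
\begin{equation}\label{eq:fourier}
\epsilon\geq\frac14-\sum_{n\in\mathbb Z}n|c_n|^2 .
\end{equation}

The Jacobian of $r$ is symmetric with eigenvalues in $(-1/2,1/2)$. The complex derivative $\tau=\partial r/\partial z$ is half its trace, so $\tau$ is real and $|\tau|\leq1/2$. On $B$ the Hessian of $f$ lies between two positive multiples of $I$. Hence $\tau\to-1/2$ as $\lambda\to0$ and $\tau\to1/2$ as $\lambda\to\infty$, uniformly on $D$. By continuity we can choose $\lambda$ with $\int_D\tau=0$. Green's formula gives
$$\int_D\tau\,\bar z^{\,n-1}=\int_D\frac{\partial}{\partial z}\big(r\bar z^{\,n-1}\big)=\frac12\int_0^{2\pi}r(e^{i\alpha})e^{-in\alpha}\,d\alpha=\pi c_n\qquad(n\geq1).$$
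In particular $c_1=0$. Since $\tau$ is real, also $\int_D\tau z^{n-1}=\pi\bar c_n$. The functions $z^{n-1}$ and $\bar z^{\,n-1}$, $n\geq2$, are mutually orthogonal in $L^2(D)$, with squared norms $\pi/n$. By Bessel's inequality,
$$2\pi\sum_{n\geq2}n|c_n|^2\leq\int_D\tau^2\leq\frac\pi4 .$$
The sum in Eq.~\ref{eq:fourier} is therefore at most $1/8$.
\end{proof}

\begin{remark}\label{rem:lp}\rm
The difficulty lies in the uniform norm. In $L^p([0,1]^d)$, $p<\infty$, two gradients suffice for a simple reason. Divide the cube into small cubes and fix a smooth $g$ with $\nabla g=F$ at their centers. Then let $\nabla f$ be a continuous nondecreasing staircase in each coordinate, sending all but an arbitrarily small part of each small cube to its center. The error on the remaining part does not become uniformly small.
\end{remark}

{\bf Three gradients.} We need a set on which circulation imposes no constraint. Call a compact $E\subset\R^d$ \emph{free} if for every coordinate vector $e$ and every $\eta>0$ there is a smooth $G:\R^d\to\R$ with
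\begin{equation}\label{eq:free}
|G|\leq\eta\ \text{ and }\ |\nabla G|\leq2\ \text{ on }\R^d,\qquad|\nabla G-e|<\eta\ \text{ on }E.
\end{equation}
Compact subsets of free sets are free. An embedded $d$-dimensional cube is never free, because it contains segments. However, one of its faces can be, and this will be enough. Proposition~\ref{prop:surface} constructs such a face, and Proposition~\ref{prop:fill} reaches it with a gradient. Proposition~\ref{prop:stairs} then encodes the remaining coordinate in the \emph{scale} of the distance to the face.

\begin{remark}\rm
That gradients can be prescribed rather freely on thin sets is an old idea. It goes back to Whitney's example~\cite{Whi35}, and it underlies Lusin-type theorems for gradients~\cite{Alb91,DM24} and approximation on sets without rectifiable curves (see~\cite{RW24}). Functions like $G$ are the width functions of the theory of purely unrectifiable sets~\cite{ACP10}. Hypersurfaces without rectifiable curves are also known~\cite{Bis99,DT99}. We need one that is a continuous family of plane Jordan curves, and we construct it directly.
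\end{remark}

Let $R=[0,1]^2\subset\CC$ and $U=[0,1]^{d-2}$, a single point if $d=2$. Put $Q=U\times R=[0,1]^d$.

\begin{proposition}[A free hypersurface made of plane curves]\label{prop:surface}
There is a continuous injection $\Gamma:U\times\partial R\to\R^d$ of the form $\Gamma(u,z)=(u,\Gamma_u(z))$, with $|\Gamma_u(z)-z|\leq1/4$, whose image is free.
\end{proposition}

\begin{proof}[\bf Proof]
Call a hyperplane \emph{transverse} if its normal is not orthogonal to $Z$.

\emph{Step 1: pleating.} Let $\Sigma$ be a compact subset of a finite union of transverse hyperplanes $\langle\nu_k,y\rangle=b_k$. Let $|e|=1$, $0<\eta\leq1$ and $\rho>0$. We find a homeomorphism $T$ of $\R^d$, which preserves $u$ and moves points by at most $\rho$, such that $T(\Sigma)$ lies in finitely many transverse hyperplanes $\{\ell=0\}$, with $\ell$ affine and $|\nabla\ell-e|\leq\eta/2$.

By transversality, none of the linear forms $a\mapsto\langle\nu_k,Ja\rangle$ is identically zero. Choose $a$ with $|a-e|\leq\eta/4$ at which none of them vanishes, and put $w=Ja\in Z$. Define
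$$T(y)=y+\zeta(\langle a,y\rangle)\,w,\qquad\zeta(t)=L\operatorname{dist}(t,\delta\mathbb Z).$$
Since $\langle a,w\rangle=0$, this map has the inverse $y\mapsto y-\zeta(\langle a,y\rangle)w$. So each $y\in T(\Sigma)$ satisfies, for some $k$,
$$\langle\nu_k,y\rangle-\langle\nu_k,w\rangle\,\zeta(\langle a,y\rangle)=b_k .$$
The set $T(\Sigma)$ is covered by finitely many slabs on which $\zeta(\langle a,y\rangle)=\pm L\langle a,y\rangle+\text{const}$. On such a slab the equation can be written as $\ell(y)=0$, where
$$\nabla\ell=a\mp\frac{\nu_k}{L\langle\nu_k,w\rangle}.$$
These hyperplanes are transverse, because $\langle\nabla\ell,w\rangle=\mp1/L$. Take $L$ so large that $|\nabla\ell-a|\leq\eta/4$ for all $k$, and then $\delta$ so small that $L\delta|w|\leq\rho$.

\emph{Step 2: Eq.~\ref{eq:free} can be met on $T(\Sigma)$, for these $e$ and $\eta$.} Let $\ell_1,\dots,\ell_m$ be the affine functions from Step 1. Define
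$$h_k=\tanh(\ell_k/\delta_k),\qquad\chi_k=\prod_{j<k}h_j^2,\qquad G=\sum_{k=1}^m\delta_k\chi_kh_k .$$
The function $\chi_k$ has a bounded gradient and involves only $\delta_1,\dots,\delta_{k-1}$. We can therefore choose the $\delta_k>0$ in turn so that $\delta_k(1+\sup|\nabla\chi_k|)\leq\eta/(4m)$. Then $|G|\leq\eta$, and
$$\nabla G=\sum_k(\chi_k-\chi_{k+1})\nabla\ell_k+\sum_k\delta_kh_k\nabla\chi_k .$$
The second sum has norm at most $\eta/4$. The coefficients in the first are nonnegative and add up to $1-\chi_{m+1}$. This is at most $1$ everywhere, and it equals $1$ wherever some $\ell_k$ vanishes. Hence $|\nabla G|\leq2$ on $\R^d$ and $|\nabla G-e|\leq3\eta/4$ on $T(\Sigma)$.

\emph{Step 3: the limit.} Let $\Gamma^{0}$ be the inclusion of $U\times\partial R$, whose image lies in four transverse hyperplanes, and let $\rho_0=1/4$. Let $e^{1},e^{2},\dots$ run cyclically through the coordinate vectors. Given $\Gamma^{n-1}$ and $\rho_{n-1}$, apply Steps 1 and 2 to the image of $\Gamma^{n-1}$, with $e=e^{n}$, $\eta=1/n$ and $\rho=\rho_{n-1}/2$. This gives $T_n$ and $G_n$, and we set $\Gamma^{n}=T_n\circ\Gamma^{n-1}$. By compactness there is $\rho_n\in(0,\rho_{n-1}/2]$ such that
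\begin{itemize}
\item[(1)] $|\nabla G_n-e^{n}|<1/n$ on the closed $\rho_n$-neighborhood of the image of $\Gamma^{n}$;
\item[(2)] $|\Gamma^{n}(x)-\Gamma^{n}(x')|>2\rho_n$ whenever $|x-x'|\geq1/n$.
\end{itemize}
The maps $\Gamma^{n}$ converge uniformly to a map $\Gamma$ that preserves $u$, and
$$|\Gamma-\Gamma^{n}|\leq\sum_{j\geq n}\rho_j/2\leq\rho_n\qquad(n\geq0).$$
The case $n=0$ is the bound $1/4$. By (2), $\Gamma$ is injective. By (1), its image is free.
\end{proof}

The next proof uses the fact that the conjugate of a holomorphic function is a gradient in the plane. To apply it in all the planes $\{u\}\times\CC$ at once, we stretch the variable $u$. We borrow this device from~\cite{CGS10}, where triangular transport maps arise as limits of optimal ones under anisotropic scaling.

\begin{proposition}[A gradient fills the hypersurface]\label{prop:fill}
There is a continuous injection $H:Q\to\R^d$ with the following properties.
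\begin{itemize}
\item[(a)] The image under $H$ of the face $x_d=0$ is free.
\item[(b)] For every $\delta>0$ there are $M>0$ and a smooth $f:\R^d\to\R$ such that $|\nabla f(Mu,z)-H(u,z)|<\delta$ for all $(u,z)\in Q$.
\end{itemize}
\end{proposition}

\begin{proof}[\bf Proof]
Take $\Gamma$ from Proposition~\ref{prop:surface}. The center $c$ of $R$ is at distance $1/2$ from $\partial R$, so the Jordan curve $\Gamma_u$ winds once around it. Let $\Phi_u$ be the conformal map of the open unit disc onto the inside of this curve, with $\Phi_u(0)=c$ and $\Phi_u'(0)>0$. By Carath\'eodory's theorem~\cite[Theorem 2.6]{Pom92}, it extends to a homeomorphism between the closures. Rad\'o's theorem~\cite[Theorem 2.11]{Pom92} states that if parametrized Jordan curves converge uniformly to a parametrized Jordan curve, then the conformal maps normalized in this way converge uniformly on $D$. Thus $\Phi_u(z)$ is jointly continuous on $U\times D$.

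Fix a homeomorphism $\kappa:R\to D$ that is conformal in the interior, and put
$$H(u,z)=(u,H_u(z)),\qquad H_u(z)=\Phi_u\big(\overline{\kappa(z)}\big).$$
This is a continuous injection. It maps $U\times\partial R$, which contains the face $x_d=0$, onto the image of $\Gamma$. This proves (a).

For (b), cover $U$ by finitely many open balls, with centers $u_k\in U$, such that $\|H_u-H_{u_k}\|_R<\delta/3$ for all $u\in U$ in the $k$th ball. Take smooth $\beta_k\geq0$, supported in these balls, with $\sum\beta_k=1$ on $U$. The function $\overline{H_{u_k}}$ is continuous on the square $R$ and holomorphic in its interior, so it is a uniform limit of polynomials by Mergelyan's theorem~\cite[Theorem 20.5]{Rud87}. Choose complex polynomials $P_k$ with $\|\overline{P_k'}-H_{u_k}\|_R<\delta/3$, and define
$$V(u,z)=\sum_k\beta_k(u)\operatorname{Re}P_k(z),\qquad f(u,z)=\frac{|u|^2}{2M}+V(u/M,z).$$
Since $\nabla_z\operatorname{Re}P_k=\overline{P_k'}$, we have $|\nabla_zV(u,z)-H_u(z)|<2\delta/3$ on $Q$. Finally,
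$$\nabla f(Mu,z)=\big(u+M^{-1}\nabla_uV(u,z),\ \nabla_zV(u,z)\big),$$
and (b) holds for large $M$.
\end{proof}

From here on, points of $Q$ are written $(v,t)$, with $v\in[0,1]^{d-1}$ and $t=x_d$. We split $F$ into small increments in $t$, and we realize each increment by a gradient that is switched on at its own distance from the free face. Switching one on causes an error comparable to that increment. These errors occur in disjoint layers, so they do not add up.

\begin{proposition}[The last coordinate can be stored in the scale]\label{prop:stairs}
Let $H$ be as in Proposition~\ref{prop:fill}, let $\mathcal F$ be a finite set of continuous maps $Q\to\R^d$, and let $\epsilon>0$. There is a smooth increasing $\vartheta:\R\to\R$, with $\vartheta([0,1])\subset[0,1]$, such that for every $F\in\mathcal F$ some smooth $g:\R^d\to\R$ satisfies
$$\big|\nabla g\big(H(v,\vartheta(t))\big)-F(v,t)\big|<\epsilon\qquad\text{for all }(v,t)\in Q.$$
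\end{proposition}

\begin{proof}[\bf Proof]
\emph{Step 1: one increment.} Let $w:[0,1]^{d-1}\to\R^d$ be continuous with $|w|<\omega$, and let $0<s\leq1$ and $\eta>0$. We claim that there is a smooth $g$ such that
\begin{align}
|\nabla g|&\leq3d\omega&&\text{on }\R^d,\label{eq:size}\\
\nabla g(H(v,t))&=0&&\text{for all }v\text{ and all }t\in[s,1],\label{eq:off}\\
|\nabla g(H(v,0))-w(v)|&<\eta&&\text{for all }v.\label{eq:on}
\end{align}
Let $E=H(\{t=0\})$. As $H$ is injective, $w$ may be regarded as a continuous map on $E$. So there is a polynomial map $q:\R^d\to\R^d$ with $|q|<\omega$ on $E$ and $|q(H(v,0))-w(v)|<\eta/2$. Again by injectivity, the open set $\{|q|<\omega\}\setminus H(\{t\geq s\})$ contains $E$. Let $\chi:\R^d\to[0,1]$ be smooth, compactly supported in this set, and equal to $1$ on $E$. Take $G_i$ from Eq.~\ref{eq:free}, for the $i$th coordinate vector and a tolerance $\eta'$, and put $g=\chi\sum_iq_iG_i$. Then Eq.~\ref{eq:off} holds, and
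$$\nabla g=\chi\sum_iq_i\nabla G_i+\sum_iG_i\nabla(\chi q_i).$$
The first term has norm at most $2d\omega$ everywhere, and on $E$ it is within $d\omega\eta'$ of $q$. The second tends to zero uniformly as $\eta'\to0$. A small $\eta'$ gives Eqs.~\ref{eq:size} and~\ref{eq:on}.

\emph{Step 2: nested layers.} Let $\omega=\epsilon/(3d+2)$. Choose $N$ such that $|F(v,t)-F(v,t')|<\omega$ for all $F\in\mathcal F$ whenever $|t-t'|\leq1/N$. Put $\eta=\omega/N$ and $t_j=1-j/N$, and for each $F$ let
$$w_0=F(\cdot,t_0),\qquad w_j=F(\cdot,t_j)-F(\cdot,t_{j-1})\quad(1\leq j\leq N).$$
We choose numbers $1=s_{-1}>s_0>\dots>s_N>0$ recursively. Given $s_{j-1}$, let $g_j$ be the function from Step 1 for $w=w_j$ and $s=s_{j-1}$. (For $j=0$ we replace $\omega$ in Step 1 by any strict bound on $|w_0|$; Eq.~\ref{eq:size} will not be used for $g_0$.) By Eq.~\ref{eq:on} and compactness, there is $s_j\in(0,s_{j-1})$ with
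\begin{equation}\label{eq:persist}
|\nabla g_j(H(v,s))-w_j(v)|<\eta\qquad\text{for all }v\text{ and all }s\in[0,s_j].
\end{equation}
Since $\mathcal F$ is finite, one $s_j$ serves for all $F$. Let $\vartheta$ be smooth and increasing with $\vartheta(t_j)=s_j$ for $0\leq j\leq N$, and let $g=g_0+\dots+g_N$.

Fix $(v,t)\in Q$, and choose $j\geq1$ with $t\in[t_j,t_{j-1}]$, so that $\vartheta(t)\in[s_j,s_{j-1}]$. Put $y=H(v,\vartheta(t))$. For $k<j$, Eq.~\ref{eq:persist} shows that $\nabla g_k(y)$ is within $\eta$ of $w_k(v)$. For $k>j$, we have $\vartheta(t)\geq s_{k-1}$, and $\nabla g_k(y)=0$ by Eq.~\ref{eq:off}. The one remaining term, $\nabla g_j(y)$, is bounded by Eq.~\ref{eq:size}. Since $\sum_{k<j}w_k(v)=F(v,t_{j-1})$,
\[
|\nabla g(y)-F(v,t)|<N\eta+3d\omega+\omega=\epsilon.\qedhere
\]
\end{proof}

\begin{theorem}[Three gradients are universal in every dimension]\label{thm:main}
Let $K\subset\R^d$ be compact, let $\mathcal F$ be a compact subset of $C(K,\R^d)$, for instance a single map, and let $\epsilon>0$. There are smooth $f_1,f_2:\R^d\to\R$ such that for every $F\in\mathcal F$ some smooth $f_3:\R^d\to\R$ satisfies
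$$\|\nabla f_3\circ\nabla f_2\circ\nabla f_1-F\|_K<\epsilon .$$
The function $f_1$ is a sum of convex functions of one coordinate each.
\end{theorem}

\begin{proof}[\bf Proof]
Let $\mathcal F_0$ be a finite $\epsilon/3$-net of $\mathcal F$. Choose $A(x)=\alpha x+b$, with $\alpha>0$, such that $A(K)\subset Q$. For $F\in\mathcal F_0$, extend $F\circ A^{-1}$ continuously to $Q$. Proposition~\ref{prop:stairs}, applied to these extensions with tolerance $\epsilon/3$, gives $\vartheta$ and finitely many functions $g$. There is $\delta>0$ such that each of them satisfies $|\nabla g(y')-\nabla g(y)|<\epsilon/3$ whenever $y\in H(Q)$ and $|y'-y|<\delta$. Take $M$ and $f_2=f$ from Proposition~\ref{prop:fill}(b) for this $\delta$. The map
$$x\mapsto\big(Ma_1,\dots,Ma_{d-2},\,a_{d-1},\,\vartheta(a_d)\big),\qquad a=A(x),$$
applies a smooth increasing function to each coordinate, so it is $\nabla f_1$ for an $f_1$ of the stated form. If $x\in K$ and $A(x)=(v,t)$, then $\nabla f_2(\nabla f_1(x))$ is within $\delta$ of $H(v,\vartheta(t))$. Hence $f_3=g$ gives an error below $2\epsilon/3$ for the corresponding member of $\mathcal F_0$, and below $\epsilon$ for every map within $\epsilon/3$ of it.
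\end{proof}

{\bf Approximating the derivatives.} The count of potentials in the introduction becomes a proof when derivatives must converge too.

\begin{proposition}[With derivatives, the number of gradients must grow]\label{prop:jets}
Let $r\geq1$. If compositions of $k$ smooth gradients are dense in $C^r(B,\R^d)$, then
$$\frac1k<\frac1d+\frac1{r+1}.$$
\end{proposition}

\begin{proof}[\bf Proof]
A map has $n=d\binom{d+r}{d}-d$ partial derivatives of orders $1,\dots,r$ at the origin. For a composition of $k$ gradients, the chain rule expresses them as fixed polynomials in the derivatives of orders $2,\dots,r+1$ of the potentials, each potential being differentiated at one point. There are $m=k\binom{d+r+1}{d}-k(d+1)$ such variables. If the stated inequality fails, then
$$k\binom{d+r+1}{d}=k\,\frac{d+r+1}{r+1}\binom{d+r}{d}\leq d\binom{d+r}{d},$$
and so $m<n$. The $n$ polynomials then satisfy a nontrivial polynomial relation. This relation passes to $C^r$ limits, and some polynomial map violates it.
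\end{proof}

Letting $r\to\infty$, we see that approximation in $C^\infty$ requires $k\geq d$, and so does exact factorization with smooth potentials. Three gradients already fail in $C^3$ when $d\geq12$.

{\bf Autoencoders and gradient descent.} We now return to networks. Let $\sigma:\R\to\R$ be continuous and not a polynomial, and let $\tilde\sigma$ be a primitive of $\sigma$. With $\theta_m\in\R^d$ and $S_m,b_m\in\R$, consider the finite sums
\begin{equation}\label{eq:tied}
\begin{aligned}
\phi(x)&=\sum_mS_m\,\tilde\sigma(\langle\theta_m,x\rangle+b_m),\\
\psi(x)=\nabla\phi(x)&=\sum_mS_m\theta_m\,\sigma(\langle\theta_m,x\rangle+b_m).
\end{aligned}
\end{equation}
This $\psi$ is the network with one hidden layer and tied weights of~\cite{Vin11,Sar19}. Because $\tilde\sigma$ is $C^1$ and not a polynomial, every $C^1$ function is a limit of such $\phi$, with locally uniform convergence of the gradients~\cite[Theorem 4.1]{Pin99}. Each gradient in Theorem~\ref{thm:main} can therefore be replaced by a tied network. In fact, the same network can be used all three times.

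\begin{corollary}[One network applied three times is universal]\label{cor:tied}
Let $K\subset\R^d$ be compact, let $F:K\to\R^d$ be continuous, and let $\epsilon>0$.
\begin{itemize}
\item[(a)] Some $\psi$ as in Eq.~\ref{eq:tied} satisfies $\|\psi\circ\psi\circ\psi-F\|_K<\epsilon$.
\item[(b)] For every step size $\gamma>0$ there is a $\phi$ as in Eq.~\ref{eq:tied} such that the iteration $x^{(j+1)}=x^{(j)}-\gamma\nabla\phi(x^{(j)})$ satisfies $|x^{(3)}-F(x^{(0)})|<\epsilon$ for all $x^{(0)}\in K$.
\end{itemize}
\end{corollary}

\begin{proof}[\bf Proof]
Take $f_1,f_2,f_3$ from Theorem~\ref{thm:main}. For any $p,q\in\R^d$ the maps
$$h_1=\nabla f_1+p,\qquad h_2=\nabla f_2(\cdot-p)+q,\qquad h_3=\nabla f_3(\cdot-q)$$
are gradients, and their composition does not depend on $p$ or $q$. Choose $p$, and then $q$, so that the compact sets $K$, $h_1(K)$ and $h_2(h_1(K))$ are pairwise disjoint. Joining the three potentials with cutoff functions gives one smooth $f$ whose gradient equals $h_1$, $h_2$, $h_3$ on these sets, respectively. Thus $\|\nabla f\circ\nabla f\circ\nabla f-F\|_K<\epsilon$. Composition is continuous under locally uniform convergence. So (a) follows by approximating $f$ with networks $\phi$, and (b) by approximating $(|x|^2/2-f)/\gamma$.
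\end{proof}

Proposition~\ref{prop:two} also has a meaning here. For data $X$ observed in Gaussian noise of variance $s^2$, the optimal denoiser sought in~\cite{SH19} is the gradient of the convex function
$$y\mapsto s^2\log\mathbb E\exp\big((\langle X,y\rangle-|X|^2/2)/s^2\big).$$
So an optimal denoiser followed by any one gradient stays at distance at least $1/8$ from $J$ on $B$, whatever the data distribution and the noise level.

{\bf Discussion.} We close with what has been settled and what has not.
\begin{itemize}
\item[(i)] The constraint $\partial_j\psi_i=\partial_i\psi_j$ on each block leaves no constraint on the uniform closure of three blocks. In this sense $\nabla\phi$ is a universal building block, as suggested in~\cite{Sar19}, and one hidden layer in $\phi$ is enough.
\item[(ii)] For stacks that begin with a convex potential, the least universal length is exactly three for every $d\geq2$. For unrestricted stacks we have shown only that it is two or three. We conjecture that it is three. The proof of Proposition~\ref{prop:two} does not extend as it stands, since $\id+\lambda\nabla f$ need not be invertible.
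\item[(iii)] As in Kolmogorov's superposition theorem~\cite{Kol57}, the inner maps are fixed in advance and only the outer one depends on the target. Fitting $f_3$ is then a linear problem. Unlike Kolmogorov's representation, ours is approximate, and the inner maps change with the accuracy.
\item[(iv)] These are statements about expressivity. The scales $s_j$ may decrease very rapidly, and we give no bound on the width or the weights of the networks. How the cost falls as more gradients are allowed remains open.
\end{itemize}

\end{document}
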